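# On the choice of π in error bounds for linear complementarity problems of $B_\pi^R$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Orera and Peña bound the error of a linear complementarity problem (LCP) by subtracting from its matrix a rank one matrix determined by a positive vector $\pi$, for which they give a formula. We study how much a better $\pi$ can gain. Among the vectors for which an $n\times n$ matrix is a $B_\pi^R$-matrix, the largest possible gain in their error bound is a factor $(1+o(1))n^2/4$. Their factorization applies to every $\pi$ that leaves a nonsingular M-matrix, and over these vectors the gain is unbounded already for $n=3$. However, unless P = NP, the best bound over this larger set cannot be approximated in polynomial time within $2^{n^s}$ for any fixed $s$, even for B-matrices. The same holds for their Nekrasov-type norm bound, minimized over all $\pi$ that leave a Nekrasov matrix. These results concern bounds obtained from rank one decompositions, and not the exact error constant.

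**Keywords** Error bounds, Linear complementarity problems, $B_\pi^R$-matrices, Nekrasov matrices, Inapproximability

**Mathematics Subject Classification** 90C33 · 15B48 · 65F35 · 68Q17

## 1 Introduction

This paper gives limits on the improvement of LCP error bounds through the choice of a rank one decomposition $M=B^++\gamma\pi^T$.

Such decompositions have been developed in two directions, both starting from B-matrices. The first keeps $\pi=(1/n,\dots,1/n)^T$ and weakens the strict diagonal dominance of $B^+$. It leads to the bounds for SB-matrices [4], MB-matrices [2] and B-Nekrasov matrices [6]. The second keeps diagonal dominance and lets $\pi$ vary. It leads to the $B_\pi^R$-matrices of [11] and to the bounds of [5, 7], where $\pi$ is given and [5] optimizes an additional scalar parameter. Orera and Peña [12] removed that parameter and supplied a formula for $\pi$. They also observed that sharper estimates of $\|(B^+)^{-1}\|_\infty$ give sharper bounds, and they used the estimate of [10] for Nekrasov matrices.

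It is natural to combine both directions, using a sharp estimate together with a good $\pi$. We prove that no polynomial time rule can do this, even very roughly, unless P = NP. For a B-matrix, it is NP-hard to distinguish between two situations. In one, a nearly uniform $\pi$ makes the Nekrasov-type bound of [12] at most $n^2$. In the other, every nonsingular M-matrix at rank one distance has an exponentially large inverse.

The closest complexity results that we know concern other problems. Zamani and Hladík [15] proved NP-hardness of an error constant for general absolute value equations. Vlassis [14] proved NP-hardness of finding a nonsingular M-matrix in an arbitrary polytope of matrices. Gillis and Shitov [9] proved that entrywise rank one approximation is NP-hard, but polynomial once the signs of the factors are known. In our problem the signs are known.

Section 2 treats the vectors $\pi$ allowed in [12]. Section 3 contains the main construction and the lower bound for norm estimates. Section 4 derives the consequences for LCPs and for recognition problems, and it ends with two examples.

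We now fix some notation. The norm is always the infinity norm, $e=(1,\dots,1)^T$, $e_i$ is a coordinate vector, and $n\ge2$. Inequalities and quotients of vectors are componentwise. A *Z-matrix* is a square matrix with no positive entry outside the diagonal. For a Z-matrix $B$, the following conditions are equivalent and define the *nonsingular M-matrices*: $B^{-1}\ge0$; $Bx>0$ for some $x>0$; all real eigenvalues of $B$ are positive. In that case, every Z-matrix $B'\ge B$ is a nonsingular M-matrix and $B'^{-1}\le B^{-1}$ (see Chapter 6 of [1]).

## 2 Some basic results on the choice of π

For $D=\operatorname{diag}(d)$, let $M_D:=I-D+DM$ and
$$\kappa(M):=\max_{d\in[0,1]^n}\|M_D^{-1}\|.$$
Suppose that $M$ is a P-matrix, that is, its principal minors are positive. By [3], the solution $x^*$ of the LCP $x\ge0$, $Mx+q\ge0$, $x^T(Mx+q)=0$ satisfies $\|x-x^*\|\le\kappa(M)\|\min(x,Mx+q)\|$ for all $x$.

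From now on, $\pi>0$ and $e^T\pi=1$. Following [12], put
$$\gamma_i:=\max_{j\ne i}\Big\{0,\frac{m_{ij}}{\pi_j}\Big\},\qquad B^+(\pi):=M-\gamma\pi^T,\qquad \varphi(\pi):=\max_i\Big\{\frac1{\pi_i}-1\Big\}\ge1 .$$
The matrix $B^+(\pi)$ is always a Z-matrix. Vectors with sum less than 1 need not be considered, because normalizing them preserves $B^+$ and decreases $\varphi$.

**Definition 1** Let $R=Me$. The vector $\pi$ is *admissible* if $M$ is a $B_\pi^R$-matrix, that is, if $R>0$ and $\pi_jR_i>m_{ij}$ for all $i\ne j$. It is *valid* if $B^+(\pi)$ is a nonsingular M-matrix. If $e/n$ is admissible, then $M$ is a *B-matrix*.

Admissibility is equivalent to $B^+(\pi)e>0$, so admissible vectors are valid.

Write a Z-matrix with positive diagonal as $B=T-U$, where $T$ is its lower triangular part including the diagonal, and put $h(B):=T^{-1}Ue$. We call $B$ a *Nekrasov Z-matrix* if $h(B)<e$. This form of the Nekrasov condition goes back to [13]. Such a matrix is a nonsingular M-matrix, and the bound of [10] reads
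$$\|B^{-1}\|\le\nu(B):=\max_i\frac{(T^{-1}e)_i}{1-h(B)_i}.$$

**Lemma 1** *Let $B$ be a Z-matrix.*

i) *If $By\le0$ for some $y>0$, then $B$ is not a nonsingular M-matrix.*

ii) *If $B+\varepsilon I$ is a nonsingular M-matrix and $B$ is not, then $\|(B+\varepsilon I)^{-1}\|\ge1/\varepsilon$.*

iii) *If $B$ is a nonsingular M-matrix, then $\|B^{-1}\|\le\kappa(B)\le\max_i\{1,b_{ii}\}\|B^{-1}\|$.*

iv) *If $B$ is a Nekrasov Z-matrix, then so is every Z-matrix $B'\ge B$, and $\nu(B')\le\nu(B)$.*

v) *If $B=M-uv^T$ with $u\ge0$ and $v>0$, then $B^+(v/e^Tv)\ge B$.*

*Proof* In i), $B^{-1}\ge0$ would give $y\le0$. In ii), $B+\varepsilon I$ has an eigenvalue in $(0,\varepsilon]$. In iii), the vector $y=\max_i\{1,b_{ii}\}B^{-1}e$ satisfies $y\ge e$ and $By\ge e$. Hence $B_Dy\ge e$, and so $B_D^{-1}\ge0$ and $B_D^{-1}e\le y$. In iv), we have $0\le T'^{-1}\le T^{-1}$ and $0\le U'\le U$. In v), we have $\gamma\le(e^Tv)u$. □

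The argument of Theorems 3 and 6 of [12] only needs $\pi$ to be valid. We repeat it for completeness.

**Proposition 1** *If $\pi$ is valid, then $M$ is a P-matrix and*
$$\kappa(M)\le\beta(M,\pi):=\varphi(\pi)\,\kappa(B^+(\pi)).$$
*If $B^+(\pi)$ is a Nekrasov Z-matrix, then*
$$\|M^{-1}\|\le\beta_N(M,\pi):=\varphi(\pi)\,\nu(B^+(\pi)).$$

*Proof* Let $B=B^+(\pi)$. Then $M_D=B_D(I+a\pi^T)$ with $a=B_D^{-1}D\gamma\ge0$. Thus $\det M_D>0$ for all $D$, and $M$ is a P-matrix. By the Sherman–Morrison formula, row $i$ of $(I+a\pi^T)^{-1}$ has absolute sum
$$(1-t_i)+t_i(1/\pi_i-1)\le\varphi(\pi),\qquad t_i=\frac{a_i\pi_i}{1+\pi^Ta}\in[0,1).$$
Both bounds follow. □

The expression $\beta_N$ is the right-hand side of formula (20) of [12]. For admissible $\pi$, the error bound (31) of [12] is
$$V(M,\pi):=\frac{\varphi(\pi)}{\min_i\{1,R_i-\gamma_i\}}\ \ge\ \beta(M,\pi).$$

Suppose that $R>0$, and let $p_j:=\max_{i\ne j}\{0,m_{ij}/R_i\}$ and $k:=1-e^Tp$. Admissible vectors exist exactly when $k>0$. They are the vectors $p+k\vartheta$ with $\vartheta>0$ and $e^T\vartheta=1$. The choice made in [12] is $\pi^0:=p+ke/n$. Our first theorem determines asymptotically how much this choice can lose among admissible vectors.

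**Theorem 1** *Let $n\ge4$ and let $\pi$ be admissible for $M$. Then*
$$V(M,\pi^0)\le\frac{n^3}{4(n-1)}V(M,\pi),\qquad \beta(M,\pi^0)\le4n^2\beta(M,\pi).$$
*For each $n\ge4$, the supremum of $V(M,\pi^0)/V(M,\pi)$ over all such pairs is at least $n^2/4$.*

*Proof* Write $\pi=p+k\vartheta$ and $\lambda_j=\max\{1,n\vartheta_j\}\le n$. Then $\pi_j-t\le\lambda_j(\pi_j^0-t)$ for $0\le t\le p_j$. If $\pi^0_l$ is the least component of $\pi^0$, then, since $\min_j\pi_j\le1/n$,
$$\frac{\varphi(\pi^0)}{\varphi(\pi)}\le\frac n{n-1}\,\frac{\pi_l}{\pi_l^0}\le\frac n{n-1}\lambda_l.\tag{1}$$

Let $B=B^+(\pi)$ and $B^0=B^+(\pi^0)$, with row sums $r$ and $r^0$. If row $i$ of $M$ has no positive off-diagonal entry, then $r_i=r_i^0=R_i$. Otherwise, $r_i^0=R_i(1-t/\pi_j^0)$ and $r_i\le R_i(1-t/\pi_j)$ for some $j$, where $t=m_{ij}/R_i\in(0,p_j]$. Considering separately $\pi_j\ge\pi_j^0$ and $\pi_j<\pi_j^0$, we get
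$$r_i/r_i^0\le\lambda_j\min\{1,\pi_j^0/\pi_j\}.\tag{2}$$
The product of the ratios in (1) and (2) is at most $\frac n{n-1}\lambda_j$ if $j=l$, and at most $\frac n{n-1}\lambda_j\lambda_l$ if $j\neq l$. We have $\lambda_j\le n^2/4$, and $\lambda_j\lambda_l\le n^2/4$ for $j\ne l$. This proves the first inequality.

In all cases $r_i\le nr_i^0$ and $r_i^0\ge kR_i/n$. Hence row $i$ of $B-B^0$ has absolute sum at most
$$|r_i-r_i^0|+\gamma_i\sum_j|\pi_j-\pi_j^0|\le(n-1)r_i^0+2kR_i\le(3n-1)r_i^0 .$$
Since $(B_D^0)^{-1}Dr^0\le e$ and
$$(B_D^0)^{-1}=\big(I+(B^0_D)^{-1}D(B-B^0)\big)B_D^{-1},$$
we obtain $\kappa(B^0)\le3n\,\kappa(B)$. Together with (1), this gives the second inequality.

For the last claim, take a small $k>0$, $p_1=0$ and $p_j=(1-k)/(n-1)$ for $j\ge2$. Let the first row of $M$ be $(1-p_2,p_2,0,\dots,0)$, and let row $i\ge2$ be $k^{-2}(ke_i+p)^T$. This matrix has the parameters $p$ and $k$. If $\vartheta\ge ke$, then $r_1=k\vartheta_2/\pi_2$ and $r_i\ge1$ for $i\ge2$. Therefore
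$$V(M,\pi)=(1+o(1))\frac{p_2}{k^2\vartheta_1\vartheta_2}\qquad(k\to0).$$
It remains to compare $\vartheta=e/n$ with the vector that has $\vartheta_1=\vartheta_2$ and $\vartheta_j=k$ for $j\ge3$. □

## 3 Norm bounds for the inverses of B-matrices with a free vector π

We now allow all valid vectors. Let $\succeq$ be a preorder, that is, a reflexive and transitive relation, on $\{1,\dots,m\}$, with $m$ even. A set $S$ is an *upper set* if $j\in S$ and $i\succeq j$ imply $i\in S$. We call the preorder *balanced* if it has an upper set with $m/2$ elements. The next lemma adapts the standard reduction for the partially ordered knapsack problem (see [8]).

**Lemma 2** *It is NP-hard to decide whether a preorder is balanced, even if $m$ is required to exceed any given constant.*

*Proof* Take an instance of CLIQUE with $p$ vertices, $q$ edges and target $k\le p$, where $\binom k2\le q$. Represent each vertex by $q+1$ mutually equivalent elements. Represent each edge by one element lying below the elements of its endpoints. This gives $t_1=p(q+1)+q$ elements. An upper set of size $t_0=k(q+1)+\binom k2$ must consist of $k$ vertices and $\binom k2$ edges between them, so it exists exactly when there is a $k$-clique.

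For any $r\ge1$, add a class of $r+t_1-t_0$ equivalent elements above everything and a class of $r+t_0$ equivalent elements below everything. An upper set of half the total size contains the first class, avoids the second, and contains $t_0$ of the old elements. □

In the rest of this section, the constants in $O(\cdot)$ are absolute and $m$ exceeds a sufficiently large absolute constant. Put
$$\ell:=m+1,\qquad\delta:=m^{-4},\qquad\theta:=1-\delta,\qquad\eta:=\tfrac1{12}-m^{-3}.$$
Extend the preorder to $\{0,\dots,\ell\}$ with $0$ strictly below and $\ell$ strictly above all other elements. Let $p_{ij}=1$ if $i\succeq j$ and $p_{ij}=\theta$ otherwise. By transitivity,
$$p_{ij}p_{jk}\le p_{ik}.\tag{3}$$
Let $\mathcal P$ be the set of vectors $z=(z_0,\dots,z_\ell)^T$ with $z_0=1$ and $z_i\ge p_{ij}z_j$ for all $i,j$. These vectors satisfy $1\le z_i\le z_\ell\le1/\theta$.

Define weights $w_0=w_\ell=3/8$ and $w_i=1/(4m)$ for $1\le i\le m$. Define a matrix $\Lambda$ by
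$$(\Lambda x)_0=\tfrac12(x_0-x_\ell),\qquad(\Lambda x)_i=\tfrac34(x_i-x_0)\quad(1\le i\le m),\qquad(\Lambda x)_\ell=\tfrac12\Big(x_\ell-\frac1m\sum_{i=1}^mx_i\Big).$$
Then $w^Te=1$, $\Lambda e=0$ and $w^T\Lambda=0$. The matrix $N:=I-\eta\Lambda$ is nonnegative, with $Ne=e$ and $w^TN=w^T$. For $z\in\mathcal P$, let $W=W(z)$ have entries $w_j(z_i/z_j-\theta)$. Thus $W\ge0$ and $\|W\|=O(\delta)$.

The following lemma encodes the preorder in the sign of a single number.

**Lemma 3** *For each $z\in\mathcal P$, with $t=z_\ell-1$, there are a vector $x=e+O(t)$ with $x_\ell=1$ and a number $\rho=O(t^2)$ such that*
$$(\Lambda+\delta I-WN)x=\rho z,\tag{4}$$
*and the following statements hold.*

i) *If the preorder on $\{1,\dots,m\}$ is not balanced, then $\rho\le0$.*

ii) *If it is balanced, then for some $z\in\mathcal P$ with $t=\delta$ we have $\rho\ge m^{-11}/5$ and $x_i\le1-\delta/4$ for all $i\le m$.*

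*Proof* If $t=0$, take $x=e$ and $\rho=0$. Assume that $t>0$, and note that $t=O(\delta)$. Write $\langle x,y\rangle=\sum_iw_ix_iy_i$ and $w^\perp=\{x:w^Tx=0\}$. For every $\xi$,
$$\xi_\ell-\xi_0=-2(\Lambda\xi)_0,\qquad\xi_i-\xi_0=\tfrac43(\Lambda\xi)_i\quad(1\le i\le m).\tag{5}$$
Hence $\Lambda$ is invertible on $w^\perp$, with inverse of norm $O(1)$. The matrix $H:=\Lambda+\delta I+\theta ew^T$ fixes $e$ and agrees with $\Lambda+\delta I$ on $w^\perp$. So $H$ is invertible, and $H^{-1}=\Lambda^{-1}+O(\delta)$ on $w^\perp$.

The matrix in (4) equals $H-z(w/z)^TN$. Since $\langle e/z,z\rangle=1$, equation (4) is satisfied by
$$\hat x:=H^{-1}z,\qquad\hat\rho:=\langle e/z,\;z-N\hat x\rangle .$$
Write $z=e+\frac t2(e+\sigma)$, so that $\sigma_0=-1$, $\sigma_\ell=1$ and $|\sigma_i|\le1$. Let
$$\mu=\frac1m\sum_{i=1}^m\sigma_i,\qquad\mu_2=\frac1m\sum_{i=1}^m\sigma_i^2,\qquad\tilde\sigma=\sigma-\frac\mu4e\in w^\perp,$$
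and let $\xi\in w^\perp$ solve $\Lambda\xi=\tilde\sigma$. Then
$$\hat x=(w^Tz)e+\tfrac t2\big(\xi+O(\delta)\big),\qquad z-N\hat x=\tfrac t2\big((1+\eta)\tilde\sigma-\xi+O(\delta)\big).\tag{6}$$
The last vector lies in $w^\perp$, and $e/z$ differs from a multiple of $e$ by $-\frac t2\tilde\sigma+O(t^2)$. Therefore
$$\hat\rho=\tfrac{t^2}4\big(\langle\tilde\sigma,\xi\rangle-(1+\eta)\langle\tilde\sigma,\tilde\sigma\rangle+O(\delta)\big).$$
We have $\langle\tilde\sigma,\tilde\sigma\rangle=\frac34+\frac{\mu_2}4-\frac{\mu^2}{16}\le1$. By (5),
$$\langle\tilde\sigma,\xi\rangle=\langle\tilde\sigma,\xi-\xi_0e\rangle=\frac34\Big(1-\frac{\mu^2}{16}\Big)+\frac13\Big(\mu_2-\frac{7\mu^2}{16}\Big).$$
Substituting $1+\eta=\frac{13}{12}-m^{-3}$ gives
$$\hat\rho=\frac{t^2}4\Big(\frac{\langle\tilde\sigma,\tilde\sigma\rangle}{m^3}-\frac{1-\mu_2}{16}-\frac{\mu^2}8+O(m^{-4})\Big).\tag{7}$$
We take $x=\hat x/\hat x_\ell$ and $\rho=\hat\rho/\hat x_\ell$, where $\hat x_\ell=1+O(t)$.

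i) The set $\{1\le i\le m:\sigma_i>0\}$ is an upper set, so its size is not $m/2$. Rounding $\sigma_i$ to $1$ on this set and to $-1$ elsewhere changes it by $1-|\sigma_i|\le1-\sigma_i^2$. Hence $|\mu|+(1-\mu_2)\ge2/m$. The two subtracted terms in (7) then total at least $1/(16m^2)$, and $\rho\le0$.

ii) Let $S$ be an upper set of size $m/2$. Put $z_i=1+\delta$ on $S\cup\{\ell\}$ and $z_i=1$ elsewhere. Then $z\in\mathcal P$, $\mu=0$ and $\mu_2=1$, so (7) gives $\rho\ge m^{-11}/5$. By (5), $\xi_\ell-\xi_i\ge2/3$ for $i\le m$. Then (6) gives $x_i\le1-\delta/3+O(\delta^2)\le1-\delta/4$. □

We next embed (4) in a matrix $M$ on the boundary of the class of B-matrices. Put
$$L:=8m^{14},\qquad\omega:=1/L,\qquad\alpha:=m^{-8},\qquad n_0:=3m+5,\qquad n:=L+n_0.$$
Give each $k\in\{1,\dots,L\}$ a type $j(k)\in\{0,\dots,\ell\}$, so that exactly $Lw_j$ indices have type $j$ and $j(1)=j(2)=0$. Write $y\in\mathbf R^n$, in this order, as
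$$y=(a_0,\dots,a_m,\;c_1,\dots,c_L,\;g_0,\dots,g_\ell,\;b_0,\dots,b_\ell)^T .$$
The same symbols label the rows and columns of $M$. In $\Lambda a$ and $Na$ we use the convention $a_\ell:=b_\ell$. Let
$$\Phi_i(y):=\omega\sum_{k=1}^Lp_{i,j(k)}c_k-\sum_{j=0}^\ell(p_{ij}-\theta)w_jg_j,$$
and define $M$ by
$$\begin{aligned}
(My)_{a_i}&=(\Lambda a)_i+(\delta+\omega n_0)a_i+\Phi_i(y)&&(0\le i\le m),\\
(My)_{c_k}&=c_k-(Na)_{j(k)}&&(k\ne2),\\
(My)_{c_2}&=c_2-c_1+\alpha\omega\,e^Ty,\\
(My)_{g_0}&=g_0-c_2,\\
(My)_{g_j}&=g_j-(Na)_j&&(j\ne0),\\
(My)_{b_i}&=(\Lambda b)_i+(\delta+\omega n_0)b_i+\Phi_i(y)&&(0\le i\le\ell).
\end{aligned}\tag{8}$$

We call the rows $a_i$ and $b_i$ the *main rows*. The two copies allow the Nekrasov recursion to perform two iterations towards the solution of (4). The columns $c_k$ represent $w$ by equal weights. Row $c_2$ prevents any gain from reducing $\pi$ on the remaining columns.

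A main row has sum $\omega n$ and largest off-diagonal entry $\omega$. For row $c_2$ these numbers are $\alpha\omega n$ and $\alpha\omega$, and for all other rows both are zero. Consequently,
$$M+\varepsilon I\text{ is a B-matrix for every }\varepsilon>0.\tag{9}$$

For $z\in\mathcal P$ and $\tau\ge z_\ell$, define two vectors:

- $u(z,\tau)$ equals $z_i$ at $a_i$ and $b_i$, equals $\alpha\tau$ at $c_2$, and is zero elsewhere.
- $v(z,\tau)$ equals $\omega/z_{j(k)}$ at $c_k$ and $\omega/\tau$ elsewhere.

Let $B(z,\tau):=M-u(z,\tau)v(z,\tau)^T$, and let $\Sigma$ be the sum of the $n_0$ components of $y$ other than the $c_k$. Then
$$\begin{aligned}(B(z,\tau)y)_{b_i}={}&((\Lambda+\delta I)b)_i-\omega\sum_k\Big(\frac{z_i}{z_{j(k)}}-p_{i,j(k)}\Big)c_k\\&-\sum_j(p_{ij}-\theta)w_jg_j+\omega\Big(n_0b_i-\frac{z_i\Sigma}\tau\Big),\end{aligned}\tag{10}$$
the same formula holds with $a$ in place of $b$, and
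$$(B(z,\tau)y)_{c_2}=c_2-c_1-\alpha\omega\sum_k\Big(\frac\tau{z_{j(k)}}-1\Big)c_k.\tag{11}$$
The other rows are those of $M$. In particular, $B(z,\tau)$ is a Z-matrix.

**Proposition 2** *If the preorder is not balanced, then there are no $u,v\in\mathbf R^n$ for which $M-uv^T$ is a nonsingular M-matrix.*

*Proof* Suppose that $B=M-uv^T$ is a Z-matrix. By Lemma 1 i), it suffices to find $y>0$ with $By\le0$.

The main rows of $M$ are positive in all columns $c_k$. After changing the signs of both vectors if necessary, $u$ is positive at the main rows and every $v_{c_k}$ is positive. Row $c_2$ of $M$ equals $\alpha\omega$ outside columns $c_1,c_2$. Hence $\tau:=u_{c_2}/\alpha$ is positive, and
$$v\ge\omega/\tau\quad\text{at all positions other than }c_1,c_2.\tag{12}$$
Thus $v>0$. Each remaining row has a zero off-diagonal entry, so $u\ge0$.

Following the usual residuation step of max algebra, put
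$$z_i:=\max_k\frac{\omega\,p_{i,j(k)}}{v_{c_k}},$$
and rescale $u$ and $v$ reciprocally so that $z_0=1$. We take $\tau$ after this rescaling. By (3), $z\in\mathcal P$. The definition of $z$ and the sign pattern of $B$ give
$$u_{a_i},u_{b_i}\ge z_i,\qquad v_{c_k}\ge\omega/z_{j(k)}.\tag{13}$$
In particular $v_{c_1},v_{c_2}\ge\omega$. Together with (12), this yields $z_\ell\le\max\{1,\tau\}$.

*Case 1: $\tau\ge1$.* Here $t=z_\ell-1\le\tau-1$, and $B\le B(z,\tau)$ by (12) and (13). Take $x$ and $\rho\le0$ from Lemma 3, and let $\Delta=\alpha(\tau-1)/4$. Define $y$ by $a=b=x$, $c_k=(Nx)_{j(k)}$ and $g_j=(Nx)_j$, with the two exceptions
$$c_2=g_0=(Nx)_0+\Delta .$$
All components of $y$ are at least $1-O(t)\ge2/3$. The vector $B(z,\tau)y$ vanishes outside the main rows and row $c_2$. Keeping only the indices of type $0$ in the sum, (11) is at most
$$\Delta-\alpha(\tau-1)\cdot\tfrac38\cdot\tfrac23=0 .$$
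By (4) and (10), the main rows with index $i$ give at most
$$\rho z_i-\tfrac38\delta\Delta+\omega n_0\Big(1-\frac1\tau+O(t)\Big)\le(\tau-1)\Big(-\tfrac3{32}m^{-12}+O(m^{-13})\Big)\le0 .$$
Hence $By\le B(z,\tau)y\le0$.

*Case 2: $\tau<1$.* Let $\Delta=2\alpha\omega(1-\tau)$. Take $y=e$, except that $c_2=g_0=1-\Delta$. Outside the main rows and row $c_2$, the vector $My$ vanishes, and so $By\le0$ there. By (12) and (13),
$$(By)_{c_2}=-\Delta+\alpha(\omega e-\tau v)^Ty\le-\Delta+2\alpha\omega(1-\tau)=0 .$$
In a main row we have $u\ge1$, and the component of $My$ equals $\omega e^Ty+(\frac38\delta+\omega)\Delta$. Moreover, $v^Ty\ge\omega e^Ty+\omega(1/\tau-1)$. So the component of $By$ is at most $\Delta-\omega(1-\tau)\le0$. □

**Proposition 3** *If the preorder is balanced, then there is a vector $\pi$ with $|n\pi_j-1|\le n^{-1/4}$ for all $j$ and with the following property. For every $\varepsilon\ge0$, the matrix $B^+(\pi)$ associated with $M+\varepsilon I$ is a Nekrasov Z-matrix, and $\beta_N(M+\varepsilon I,\pi)\le n^2$.*

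*Proof* Take $z,x,\rho$ from Lemma 3 ii). Let $\tau=1+\delta$ and $B=B(z,\tau)=T-U$. Let $\bar B=\bar T-\bar U$ be obtained by deleting the last term of (10) in all main rows and the last term of (11). Then
$$\|B-\bar B\|=O(\omega n_0+\alpha\delta)=O(m^{-12}).\tag{14}$$
A system with matrix $\bar T$ can be solved in eight stages:
$$a_0;\quad a_1,\dots,a_m;\quad c_k\ (k\ne2);\quad c_2;\quad g_0,\dots,g_\ell;\quad b_0;\quad b_1,\dots,b_m;\quad b_\ell .$$
Each unknown depends only on earlier stages. The diagonal entries are at least $1/2$ and $\|\bar B\|=O(1)$, so $\|\bar T^{-1}\|=O(1)$.

Write $h(\bar B)=(a,c,g,b)$. Column $b_\ell$ is the last one, so its off-diagonal entries belong to $\bar U$. Accordingly, we now set $a_\ell:=1$. Write $\Lambda+\delta I=T_0-\frac12e_0e_\ell^T$. The matrix $T_0$ is lower triangular, with $T_0^{-1}\ge0$, $T_0^{-1}e\ge e$ and $\|T_0^{-1}\|=O(1)$. The system $\bar Th(\bar B)=\bar Ue$ becomes
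$$(T_0a)_i=(\tfrac12e_0+We)_i\quad(i\le m),\qquad c_k=(Na)_{j(k)},\qquad g=Na,\qquad T_0b=\tfrac12e_0+WNa.$$
On the other hand, (4) says that $T_0x=\frac12e_0+WNx+\rho z$.

Since $W(e-Nx)=O(\delta^2)$ and $\rho=O(\delta^2)$, we get $a-x=O(\delta^2)$. Hence $a_i\le1-\delta/5$ for $i\le m$. Every row of $N$ has weight at least $\eta/2\ge1/25$ on these indices, so all components of $c$ and $g$ are at most $1-\delta/125$. For the last block,
$$b-x=T_0^{-1}\big(WN(a-x)-\rho z\big)\le-\big(\tfrac15m^{-11}-O(m^{-12})\big)T_0^{-1}e\le-\tfrac16m^{-11}e .$$
As $x\le e$, it follows that $h(\bar B)\le(1-m^{-11}/6)e$.

By (14), $\|T^{-1}\|=O(1)$ and $h(B)=h(\bar B)+O(m^{-12})\le(1-m^{-11}/7)e$. Thus $B$ is a Nekrasov Z-matrix with $\nu(B)=O(m^{11})$.

Let $\pi$ be the normalization of $v(z,\tau)$. Its components differ by a factor of at most $1+\delta$. Therefore $|n\pi_j-1|\le\delta\le n^{-1/4}$ and $\varphi(\pi)\le2n$. Parts iv) and v) of Lemma 1 show that $B^+(\pi)$ is a Nekrasov Z-matrix and that $\beta_N(M+\varepsilon I,\pi)=O(nm^{11})$. This is at most $n^2$ because $n>m^{14}$. □

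We can now prove the main result.

**Theorem 2** *Fix an integer $s\ge1$. Given a rational $n\times n$ B-matrix $A$, encoded in binary and with diagonal entries at most 2, it is NP-hard to distinguish between the following cases.*

a) *For some $\pi$ with $|n\pi_j-1|\le n^{-1/4}$ for all $j$, the matrix $B^+(\pi)$ is a Nekrasov Z-matrix and $\beta_N(A,\pi)\le n^2$.*

b) *Every nonsingular M-matrix $B$ with $\operatorname{rank}(A-B)\le1$ satisfies $\|B^{-1}\|\ge2^{n^s}$.*

*Proof* Given a preorder, let $A=M+2^{-n^s}I$, with $M$ as in (8). This matrix can be constructed in polynomial time, its diagonal entries are at most 2, and it is a B-matrix by (9). If the preorder is balanced, then a) holds by Proposition 3. Otherwise, for $B$ as in b), Proposition 2 shows that $B-2^{-n^s}I$ is not a nonsingular M-matrix. Then Lemma 1 ii) gives b). The result follows from Lemma 2. □

**Remark 1** In a factorization $A=B(I+B^{-1}uv^T)$, the inverse of the second factor has the eigenvalue 1, and so its norm is at least 1. In case b), every bound obtained by estimating the two factors separately is therefore at least $2^{n^s}$, even if both estimates are exact.

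## 4 Error bounds for LCPs with a free vector π

We set $\beta$ and $\beta_N$ equal to $+\infty$ at the vectors $\pi$ where Proposition 1 does not define them. By Theorem 1, the formula of [12] minimizes $\beta$ over the admissible vectors within a factor $4n^2$. The next result excludes any comparable guarantee over all valid vectors.

**Corollary 1** *Suppose that P ≠ NP. Fix an integer $s\ge1$, let $F$ be $\beta$ or $\beta_N$, and put $F^*(A)=\inf_\pi F(A,\pi)$. No polynomial time algorithm can perform either of the following tasks for all rational B-matrices $A$:*

i) *compute a number between $F^*(A)$ and $2^{n^s}F^*(A)$;*

ii) *compute a rational vector $\pi$ with $F(A,\pi)\le2^{n^s}F^*(A)$.*

*Proof* Apply Theorem 2 with $s+1$. In case a), Lemma 1 iii) gives $F^*(A)\le2n^2$. Whenever $F(A,\pi)$ is finite, it is at least $\|B^+(\pi)^{-1}\|$, and in case b) this norm is at least $2^{n^{s+1}}$. For large $n$ we have $2n^2\,2^{n^s}<2^{n^{s+1}}$. Hence the number in i) distinguishes the two cases. So does $\|B^+(\pi)^{-1}\|$ for the vector in ii), and this norm is computable in polynomial time. □

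One feature of the approach in [12] is that the test $k>0$ decides whether a suitable $\pi$ exists. This feature is lost when diagonal dominance is relaxed in either of two usual ways. Let $\mathcal N$ be the class of Nekrasov Z-matrices. Let $\mathcal S$ be the class of Z-matrices $B$ such that $Bx>0$ for some $x>0$ with at most two distinct components. This is the scaling form of the S-SDD condition, on which SB-matrices are based.

**Theorem 3** *Let $\mathcal K$ be any class of nonsingular M-matrices that contains $\mathcal N$ or contains $\mathcal S$. It is NP-hard to decide, for a rational square matrix, whether $B^+(\pi)\in\mathcal K$ for some $\pi$.*

*Proof* If $\mathcal K\supseteq\mathcal N$, use Propositions 2 and 3 with $\varepsilon=0$.

Suppose that $\mathcal K\supseteq\mathcal S$. Given a preorder on $m=2r$ elements, let $Q_{ij}=1$ if $i\succeq j$ and $Q_{ij}=0$ otherwise. Put $\lambda=(2r+1)/(2r+2)$ and
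$$M'=\begin{pmatrix}(r+\frac12)I-Q&ee^T+Q\\-I&\lambda^{-1}I\end{pmatrix}.$$
For $z\in[1,2]^m$ with $z_i\ge z_j$ whenever $i\succeq j$, let $Y=(2z_i/z_j-1)_{i,j}\ge Q$ and
$$B_z:=M'-\begin{pmatrix}z\\0\end{pmatrix}\begin{pmatrix}0\\2e/z\end{pmatrix}^T=\begin{pmatrix}(r+\frac12)I-Q&Q-Y\\-I&\lambda^{-1}I\end{pmatrix}.$$

Suppose that $S$ is an upper set of size $r$. Take $z_i=2$ and $x_i=7r$ on $S$, and $z_i=x_i=1$ elsewhere. Then $((r+\frac12)I-Y)x$ equals $r/2$ on $S$ and $1/2$ elsewhere, so $B_z\binom xx>0$. This inequality persists when the zeros in $\binom0{2e/z}$ are replaced by small positive numbers. By Lemma 1 v), $B^+(\pi)\in\mathcal S$ for some $\pi$.

Conversely, suppose that the preorder is not balanced and that $M'-uv^T$ is a nonsingular M-matrix with $u\ge0$ and $v>0$. Put $z_i=\max_j(1+Q_{ij})/v_{m+j}$, scaled so that $\min_iz_i=1$. The numbers $(1+Q_{ij})/2$ satisfy (3). As in (13), it follows that $z$ is of the form above and that $B_z\ge M'-uv^T$. So $B_z$ is a nonsingular M-matrix, and so is its Schur complement
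$$\lambda\big((r+1)I-Y\big)-(1-\lambda)Q .$$
Hence all real eigenvalues of $Y$ are less than $r+1$.

Let $G=(\sum_iz_i)(\sum_i2/z_i)$. We bound $G$ by the extreme point argument familiar from the Kantorovich inequality. It is a convex function of $\log_2z$, and $\log_2z$ is a convex combination of indicator vectors of upper sets. At an upper set of size $k$,
$$G=(2r+k)(4r-k)=9r^2-(k-r)^2\le9r^2-1 .$$
Thus $G\le9r^2-1$ for our $z$ as well. The nonzero eigenvalues of $Y=z(2e/z)^T-ee^T$ are those of a $2\times2$ matrix with trace $2r$ and determinant $G-8r^2$. One of them is $r+\sqrt{9r^2-G}\ge r+1$, a contradiction. □

**Corollary 2** *It is NP-hard to decide whether a rational square matrix $M$ has a positive diagonal matrix $X$ such that $MX$ is a $B_\pi^R$-matrix for some $\pi>0$. This holds even if all off-diagonal entries of $M$ belong to $\{-1,0,1,2\}$.*

*Proof* If $\pi$ is valid for $M$, choose $x>0$ with $B^+(\pi)x>0$ and put $X=\operatorname{diag}(x)$. By Lemma 1 v), the normalization of $X\pi$ is admissible for $MX$. Conversely, if $\pi$ is admissible for $MX$, then the normalization of $X^{-1}\pi$ is valid for $M$. Now use the matrices $M'$ of the previous proof. □

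We finish with two examples, in which $\varepsilon>0$ is small. The first shows that the gain from vectors that are valid but not admissible is unbounded, already for B-matrices of order 3.

**Example 1** For $\pi=(3,3,2)^T/8$, consider the B-matrix $A$ and the corresponding $B^+(\pi)$:
$$A=\begin{pmatrix}1&0&0\\0&2&1\\1&1&1\end{pmatrix}+\varepsilon I,\qquad B^+(\pi)=\begin{pmatrix}1&0&0\\-3/2&1/2&0\\0&0&1/3\end{pmatrix}+\varepsilon I .$$
The vector $y=(1,5,3)^T$ satisfies $y\ge e$ and $B^+(\pi)y\ge e$, so $\beta(A,\pi)\le15$. In contrast, every admissible vector has all its components between $1/(3+\varepsilon)$ and $(1+\varepsilon)/(3+\varepsilon)$. The last diagonal entry of $B^+$ is then at most $1+\varepsilon-1/(1+\varepsilon)\le2\varepsilon$. Since $\varphi\ge2$, every admissible vector gives $V\ge\beta\ge1/\varepsilon$.

The second example shows that the best bound from a rank one decomposition must be distinguished from the constant $\kappa$ itself.

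**Example 2** The B-matrix
$$A=\begin{pmatrix}2&1&0\\0&2&1\\1&0&2\end{pmatrix}+\varepsilon I$$
has $\kappa(A)=1$, because every $A_D$ is diagonally dominant with margin at least 1. For any $\pi$, let $t_i=\pi_i/\pi_{i+1}$, with indices modulo 3. The matrix $B^+(\pi)-\varepsilon I$ has diagonal entries $2-t_i$ and determinant
$$\prod_i(2-t_i)-1=\prod_it_i(2-t_i)-1 .$$
If its diagonal is positive, this determinant is nonpositive, so it is never a nonsingular M-matrix. By Lemma 1 ii), $\beta(A,\pi)\ge2/\varepsilon$ for every valid $\pi$.
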